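# THE LIMITS OF STOCHASTIC ONLINE CLUSTERING: TIGHT BOUNDS FOR SYMMETRIC NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online clustering with irrevocable centers and assignments, stochastic arrivals and knowledge of the expected optimal cost $\mu$ are known to give a constant competitive ratio with $(1+\epsilon)k$ centers, for both $k$-center and $k$-median. We show that this guarantee does not extend to all monotone symmetric norms of the assignment distances. For $n$ arrivals, $\log n\le k\le 2^{\sqrt{\log n}}$ and any $\beta\ge1$, we construct a norm for which every algorithm that opens $\beta k$ centers in expectation has ratio
$$\Omega\left(\frac{\log\log n}{\log(\beta\log\log n)}\right).$$
This holds for iid points from an unknown distribution on a star, with $n$ and $\mu$ known exactly. The bound is tight. Given $n$, $\mu$ and unrestricted computation, an algorithm with $O(\beta k)$ expected centers achieves ratio $O(1+\log\log n/\log(\beta\log\log n))$ for every monotone symmetric norm, every $k$ and every exchangeable distribution. It follows that random-order facility location with uniform opening cost and known $n$ has optimal ratio $\Theta(\log\log n/\log\log\log n)$ in the worst case over these norms.

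## 1 INTRODUCTION

An online clustering algorithm with zero recourse must make each arriving point a center or attach it permanently to an existing center. With $k$ centers and adversarial arrivals, its competitive ratio is unbounded (Liberty et al., 2016). Anonymous (2026) showed that stochastic arrivals and a few extra centers remove this obstacle. Given only the expected optimal cost $\mu$, their algorithms open $(1+O(\epsilon))k$ centers in expectation and are $O(1/\epsilon^2)$-competitive. This holds for $k$-center under any distribution, and for $k$-median under any exchangeable distribution.

These objectives are the $\ell_\infty$ and $\ell_1$ norms of the vector of assignment distances. After normalization, every monotone symmetric norm lies between the two. Offline, all such norms admit constant-factor approximations (Chakrabarty & Swamy, 2019). The two online algorithms of Anonymous (2026) are unrelated to each other, which raises two questions:

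1. **Generality:** Are the two guarantees special cases of one theorem for all monotone symmetric norms?
2. **Resource Augmentation:** If not, how does the best ratio depend on the number of centers?

### 1.1 Our Contributions

We answer the first question negatively. We answer the second up to constant factors in both the ratio and the number of centers. Write
$$\Lambda(n,\beta)=\frac{\log\log n}{\log(\beta\log\log n)}.$$

**Lower Bound.** Our main result holds already for iid arrivals.

**Theorem 1** (Informal lower bound). *For $\beta\ge1$ and $\log n\le k\le2^{\sqrt{\log n}}$, there is a monotone symmetric norm for which every algorithm with at most $\beta k$ expected centers has ratio $\Omega(\Lambda(n,\beta))$ on iid arrivals from an unknown distribution, even when given $n$ and $\mu$.*

The difficulty is that an algorithm can wait. It may serve a heavy location badly for a while, learn the distribution, and open the location later. We build a norm under which each of $R$ groups of locations becomes fully expensive before the next group is seen. Each group offers many candidates, and the identity of the correct one is encoded in the later groups. Every additional group multiplies $\log n$ by roughly the number of distance scales in a group. A Reed–Solomon code keeps that number polynomial in $\beta R$, which allows $R=\Omega(\Lambda)$.

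**Upper Bound.** No monotone symmetric norm is harder.

**Theorem 2** (Informal upper bound). *For every monotone symmetric norm, every $k$ and every $\beta\ge1$, an algorithm given $n$ and $\mu$ opens $O(\beta k)$ centers in expectation and has ratio $O(1+\Lambda(n,\beta))$ on every exchangeable distribution.*

The same arguments apply to facility location, where each center has a price and there is no parameter $k$.

**Corollary 3.** *Consider random-order online facility location with known $n$, a uniform opening cost, and connection cost given by a monotone symmetric norm. In the worst case over norms, the optimal competitive ratio is $\Theta(\log\log n/\log\log\log n)$.*

**Discussion.** For $k$ as in Theorem 1 and a large enough constant $\beta$, the optimal ratio is $\Theta(\log\log n/\log\log\log n)$. A constant ratio needs $k(\log n)^{\Omega(1)}$ centers, and $O(k\log^\delta n)$ centers suffice for any fixed $\delta>0$.

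The lower bound covers $(1+\epsilon)k$ centers, but our algorithm needs a larger constant multiple of $k$. It also uses exhaustive search, and we claim no polynomial running time. The hard norm depends on $n$, $k$ and $\beta$.

### 1.2 Related Work

**Stochastic Online Clustering.** The model is that of Anonymous (2026), the closest work to ours. Their lower bound applies to a hard limit of $k$ centers and does not restrict algorithms with extra centers. We borrow their use of rare remote points and of a greedy rule with a growing radius. Learning centers from a prefix and then opening nearby arrivals is an idea from no-substitution clustering (Hess & Sabato, 2020; Hess et al., 2021). There, points are assigned in hindsight, so waiting incurs no assignment cost.

**Online Facility Location.** For $\ell_1$, the adversarial ratio is $\Theta(\log n/\log\log n)$ (Fotakis, 2008). In random order it is constant (Meyerson, 2001), and the constant has since been improved (Kaplan et al., 2023; Huang & Jiang, 2026). For symmetric norms in adversarial order, Patton et al. (2023) give a logarithmic ratio and a nearly matching lower bound. To our knowledge, Corollary 3 gives the first super-constant lower bound for symmetric norms in random order, and improves the best upper bound there exponentially. Our use of the inner half of an optimal cluster follows Meyerson.

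**Minimum-Norm Optimization.** Pulyassary & Swamy (2026) obtain an offline constant approximation with $O(k)$ centers for every monotone symmetric norm by adaptive sampling. Theorem 1 rules out an online analogue. Scaled top norms were recently used to embed an asymmetric game into a symmetric norm for online load balancing (arXiv:2612.37579). Our embedding is of the same kind, but must also enforce deadlines under iid arrivals. Nearly disjoint sets from polynomials are classical (Nisan & Wigderson, 1994). The vector $z$ in Section 4 comes from the factorization of Lozanovskii (1969).

## 2 MODEL AND PRELIMINARIES

Points $X_1,\dots,X_n$ of a metric space $(\mathcal X,d)$ arrive one at a time. Each is either added to the set $C$ of centers or assigned to a current center, and neither decision can be changed. Let $D$ be the vector of assignment distances. The cost is $\|D\|$ for a known *monotone symmetric* norm on $\mathbb R^n$, that is, a norm invariant under permutations and sign changes of coordinates. Shorter vectors are padded with zeros.

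Let $\mathrm{OPT}$ be the least cost achievable in hindsight with at most $k$ centers chosen among the arrivals, and let $\mu=\mathbb E[\mathrm{OPT}]$. For $\alpha,\beta\ge1$, an algorithm is $(\alpha,\beta)$-competitive if $\mathbb E\|D\|\le\alpha\mu$ and $\mathbb E|C|\le\beta k$. A distribution is *exchangeable* if, given the multiset $P$ of arrivals, their order is uniformly random. Repeated points count as distinct elements of $P$.

Logarithms are in base 2, and $n\ge16$. We set $d(x,\emptyset)=\infty$. For a nonnegative vector $v$, let $\mathrm{Top}_m(v)$ be the sum of its $m$ largest entries, and let $\#_r(v)$ be the number of entries greater than $r$. The vector $\mathbf 1_m$ has ones in its first $\min(m,n)$ coordinates and zeros elsewhere.

**Fact 4.** *If $\#_r(v)\le a\,\#_r(w)$ for all $r\ge0$, then $\|v\|\le\lceil a\rceil\|w\|$.*

*Proof.* Deal the sorted entries of $v$ cyclically into $\lceil a\rceil$ vectors. Each is dominated by the sorted version of $w$. □

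We also use Ville's inequality: a nonnegative supermartingale that starts at 1 ever exceeds $e^y$ with probability at most $e^{-y}$. Notation introduced in Section 3 or 4 is local to that section and its appendix.

## 3 A LOWER BOUND UNDER IID ARRIVALS

Proofs of the lemmas in this section appear in Appendix B.

**Theorem 5.** *There are constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\beta\ge1$ and $\log n\le k\le2^{\sqrt{\log n}}$, and suppose $R=\lfloor c_0\Lambda(n,\beta)\rfloor\ge1$. Then there are a monotone symmetric norm, a star metric, and a finite family of iid distributions, each with $\mu=4$, such that any randomized algorithm with $\mathbb E|C|\le\beta k$ on every member has $\mathbb E\|D\|\ge R/2$ on some member. This holds even if the algorithm knows the family and may open centers anywhere in the metric space.*

**Parameters.** Let $M=\lceil64\beta R\rceil$, and let $q$ be a prime in $[MR,2MR]$. Set
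$$J=Mq^2,\qquad L=RJ,\qquad \Gamma=1000kL^2,\qquad H_R=\Gamma^3,\qquad H_{i-1}=H_i^{2J+2}.$$
We have $\log(2J+2)=O(\log(\beta\log\log n))$. A small enough $c_0$ therefore gives $L\le(2J+2)^R\le(\log n)^{1/3}$. For large $n$ it follows that $\log H_0\le6(\log n)^{5/6}$, so $\Gamma^L\le H_0\le n$. Let $b=\lfloor(k-1)/(Rq)\rfloor$. Since $Rq\le L<k$, we have $b\ge1$ and
$$Rqb+1\le k\le2Rqb.\tag{1}$$

**Scales.** Divide the *scales* $1,\dots,L$ into $R$ consecutive *rounds* of $J$ scales each. For a scale $s$ in round $i$, let
$$m_s=H_i^{2(iJ-s+1)},\qquad w_s=m_sH_i.$$
For $0\le i<R$, the largest $w_s$ after round $i$ is $H_{i+1}^{2J+1}=H_i/H_{i+1}$. Within round $i$ we have $w_{s+1}=m_s/H_i$. Hence
$$w_s\le H_i/\Gamma^3\ \text{ for $s$ after round $i$},\qquad w_{s'}\le m_s\Gamma^{-3(s'-s)}\ \text{ for }s'>s.\tag{2}$$

**The Code.** Label the scales of each round by the triples $(a,u,y)\in[M]\times\mathbb F_q\times\mathbb F_q$. For a hidden string $\sigma\in[M]^R$, let $K(\sigma)$ contain, from each round $i$, the scales with
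$$y=\sum_{j<i}\sigma_ju^{j-1}.$$
Let $A(\sigma)\subseteq K(\sigma)$ contain those that also have $a=\sigma_i$. Thus round $i$ of $K(\sigma)$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. It consists of $M$ disjoint candidate sets of $q$ scales each, and $\sigma_i$ selects one of them. We call the scales of $K(\sigma)\setminus A(\sigma)$ *decoys*.

**Lemma 6.** *For all $\sigma,\sigma'$, we have $|A(\sigma')\cap(K(\sigma)\setminus A(\sigma))|\le2q$.*

**The Norm.** Define
$$\|v\|=\max_{\sigma'\in[M]^R}\ \frac1q\sum_{s\in A(\sigma')}\frac{\mathrm{Top}_{m_s}(|v|)}{m_s\Gamma^s}.\tag{3}$$
This is a maximum of positive combinations of top norms, so it is a monotone symmetric norm.

**The Distributions.** The metric space consists of the hub and leaves of a weighted star. Each scale $s$ has $b$ leaves at distance $\Gamma^s$ from the hub. There are also $k+1$ *remote* leaves at distance $\Delta$.

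Under $\mathcal D_\sigma$, each leaf of a scale $s\in K(\sigma)$ has probability $w_s/n$. Each remote leaf has probability $\eta_\sigma\le\eta_0:=1/(100n(k+1))$. The hub receives the remaining probability, which is at least $1/2$ by (2) with $i=0$. The remote leaves ensure that the exact value of $\mu$ reveals nothing about $\sigma$.

**Lemma 7.** *The numbers $\Delta$ and $\eta_\sigma$ can be chosen so that $\mu=4$ under $\mathcal D_\sigma^n$ for every $\sigma$.*

The *deadline* of round $i$ is step $T_i=\lceil4n/H_i\rceil$. A leaf of a scale $s$ in round $i$ is *charged* if, by this deadline, it has arrived at least $m_s$ times and has not been opened.

**Lemma 8.** *Suppose $\mathbb E|C|\le\beta k$ for every $\sigma$. Draw $\sigma$ uniformly, and draw $x$ uniformly from the $qb$ leaves of the round-$i$ scales of $A(\sigma)$. Then $x$ is charged with probability at least $1/2$.*

*Proof of Theorem 5.* A charged leaf of scale $s$ contributes $m_s$ entries of size at least $\Gamma^s$ to $D$. Taking $\sigma'=\sigma$ in (3) gives
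$$\|D\|\ge\frac{|\{s\in A(\sigma):s\text{ has a charged leaf}\}|}{q}\ge\frac{\text{number of charged leaves of }A(\sigma)}{qb}.$$
By Lemma 8, the right side has expectation at least $R/2$ for uniform $\sigma$. So $\mathbb E\|D\|\ge R/2$ for some $\sigma$, and Lemma 7 gives $\mu=4$. □

## 4 A MATCHING ALGORITHM UNDER EXCHANGEABLE ARRIVALS

Proofs omitted from this section appear in Appendix C.

**Theorem 9.** *For every monotone symmetric norm, $k\ge1$ and $\beta\ge1$, there is a randomized online algorithm which, given $n$ and an estimate $\widehat\mu>0$, satisfies the following on every exchangeable distribution:*
$$\mathbb E\|D\|=O\big((1+\Lambda(n,\beta))(\mu+\widehat\mu)\big),\qquad \mathbb E|C|=O\big(\beta k\log(2+\mu/\widehat\mu)\big).$$

The algorithm consists of *runs*. Each run has a budget $B$ and may abort. Within a run, a greedy *guard* keeps all distances under rough control. It buys time for $R$ *planners*, each of which learns one part of the input and then serves that part at cost $O(B)$. A final *sweep* handles the remaining points.

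**Parameters.** Let
$$W=\lceil(\beta\log\log n)^{1/26}\rceil,\qquad R=\left\lceil\frac{\log\log n}{\log W}\right\rceil,\qquad\kappa=k\lceil W/R\rceil.$$
Then $W\ge2$, $R=O(1+\Lambda)$ and $R\le W^{26}$. Since $\beta R\ge\beta\log\log n/\log W$, we also have $W^{13}=O(\beta R)$. In particular $\kappa=O(\beta k)$.

Set $\lambda_R=1000W^2$ and $\lambda_{i-1}=\lambda_i^W$. As $W^R\ge\log n$, we have
$$\lambda_0\ge n,\qquad\sum_{i=1}^R W^2/\lambda_i\le1/500.\tag{4}$$

**Time.** Let $P$ be the multiset of points still to arrive when a run starts, and suppose their order is uniform. The run draws $|P|$ uniform numbers in $[0,1]$ and attaches them to the arrivals in increasing order. The points of $P$ then have independent uniform arrival times.

*Band* $i\in[R]$ consists of the *windows* $(\lambda_i^{-a-1},\lambda_i^{-a}]$ for $a=6W-1,\dots,6$. Consecutive bands are adjacent. List all windows in time order as $(t_{j-1},t_j]$ for $j=1,\dots,L$, where $L\le6RW$, and extend the first window so that $t_0=0$. Let $s_i$ be the starting time of band $i$, and let $\tau_i=\lambda_i^{-3}$. A window $j$ in band $i$ has *rank* $m_j=k/(\lambda_it_j)$. This is an integer with
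$$k\lambda_i^5\le m_j\le k\lambda_{i-1}^6.\tag{5}$$

**A Norm on Radii.** For $y\in\mathbb R^L$, let $N(y)=\|\max_j|y_j|\mathbf 1_{m_j}\|$, where the maximum is coordinatewise. This is a monotone norm. Let $u_j=1/N(e_j)$, and let $z>0$ maximize $\prod_jz_j$ subject to $N(z)\le1$. First-order optimality gives
$$\sum_jy_j/z_j\le L\,N(y)\quad\text{for all }y\ge0.\tag{6}$$
In particular $z_j\le u_j\le Lz_j$.

---

**Algorithm 1:** `Run`$(B)$

Initialize $G=G_0=\emptyset$ and $U_0=P$. For each window, set $\theta_j=Bz_j$ and $h_j=Bz_jL/\kappa$. Let $m=\lceil\beta k\rceil$. Each arrival is processed by the rules below and then assigned to its nearest open center.

**Guard.** When $x$ arrives in window $j$, repeat the following while $d(x,G)>\theta_j$.

- If $\theta_j<2Bu_j$, then with probability $h_j/(\theta_j+h_j)$ double $\theta_j$.
- If this iteration did not double $\theta_j$, open $x$ and add it to $G$.

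At time $t_j$, record $G_j=G$ and define $U_j=\{x\in U_{j-1}:d(x,G_j)>2\theta_j\}$. Membership in $U_j$ can be tested when a point arrives.

**Planner $i$.** Let $j$ satisfy $t_j=s_i$. Put $V_i=U_j$ and $\delta_F(x)=d(x,G_j\cup F)$.

1. At time $\tau_i$, let $T$ be the set of points of $V_i$ that have arrived. A set $F\subseteq T$ with $|F|\le k$ is *admissible* if some $v\in\mathbb R^n_{\ge0}$ with $\|v\|\le6B$ satisfies
$$\#_r(\delta_F|_T)\le2\tau_i\,\#_r(v)+k\lambda_i\quad\text{for all }r\ge0.$$
Choose a smallest admissible set $F_i$.
2. The *cell* of $f\in F_i$ consists of the points $x\in V_i\setminus T$ whose nearest point of $F_i$ is $f$ and which satisfy $d(x,f)<d(x,G_j)$. Ties are broken by a fixed rule. Let $\rho_f$ be the lower median of the distances to $f$ of the cell's arrivals in $(\tau_i,2\tau_i]$, or $0$ if there are none.
3. During $(2\tau_i,3\tau_i]$, open the first arrival of each cell that is within distance $\rho_f$ of its $f$.

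**Sweep.** After time $t_L$, open each arriving point of $U_L$ that has no open center within distance $2B/\|\mathbf 1_m\|$.

**Abort** if a planner has no admissible set, or if the next action would violate one of these limits:

- $|G|\le200\kappa$;
- $N(\theta)\le4000RB$;
- $\sum_i|F_i|\le2k$;
- the sweep opens at most $k+m$ centers.

If an arrival is being processed at that moment, open it.

---

**Lemma 10.** *Let $P$ have known size at most $n$ and arrive in uniformly random order.*

*(a) `Run`$(B)$ always opens $O(\beta k)$ centers.*

*(b) The distances of the points it serves have expected norm $O(RB)$.*

*(c) If some $C^*\subseteq\mathcal X$ with $|C^*|\le k$ has $\|(d(x,C^*))_{x\in P}\|\le B$, then it aborts with probability at most $1/4$.*

We first derive our results from this lemma.

*Proof of Theorem 9.* Execute `Run`$(2^a\widehat\mu)$ for $a=0,1,\dots$, starting a new run on the remaining stream after each abort. Condition on the input multiset. Given the history at an abort, the remaining order is uniform, so Lemma 10 applies to each run.

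Let $a^*\ge0$ be least with $2^{a^*}\widehat\mu\ge\mathrm{OPT}$. By (c), run $a^*+p$ starts with probability at most $4^{-p}$. By (b) and the triangle inequality, the expected cost is
$$O(R\widehat\mu)\Big(\sum_{a\le a^*}2^a+2^{a^*}\sum_{p\ge1}2^{-p}\Big)=O\big(R(\widehat\mu+\mathrm{OPT})\big).$$
By (a), the expected number of centers is $O(\beta k(a^*+1))=O(\beta k\log(2+\mathrm{OPT}/\widehat\mu))$. Average over the multiset, using Jensen's inequality for the second bound. □

*Proof of Corollary 3.* For the upper bound, scale the opening cost to 1. Execute runs with $\beta=1$ and $k=B=2^a$ for $a=0,1,\dots$. Run $a$ has expected total cost $O(R2^a)$. It satisfies the hypothesis of (c) once $2^a$ is at least the optimal value. The same summation gives ratio $O(R)$.

For the lower bound, apply Theorem 5 with $\beta=\log\log n$ and $k=\lceil\log n\rceil$, and set the opening cost to $1/k$. The expected facility location optimum is at most 5. An iid input is a mixture of random-order inputs, so an $\alpha$-competitive algorithm has $\mathbb E|C|\le5\alpha k$ and $\mathbb E\|D\|\le5\alpha$. Hence $5\alpha\ge\min(\beta,\lfloor c_0\Lambda(n,\beta)\rfloor/2)$. □

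### 4.1 Establishing Lemma 10

If the run aborts by time $t_j$, set $U_j=\emptyset$. A point that arrives in window $j$ ends up within $\theta_j$ of $G_j$, so no point of $U_j$ has arrived by time $t_j$. Given the history up to any time $t$, the points yet to arrive have independent uniform times in $(t,1]$.

The first two lemmas hold for every budget.

**Lemma 11.** *For $j\ge1$, we have $\mathbb E|U_j|=O(kW/t_j)$.*

**Lemma 12.** *Consider the points of $V_i$ that the run serves after time $3\tau_i$. After removing an exceptional set of expected size $O(k\lambda_i^4)$, their assignment distances have norm at most $480B$.*

The next two lemmas assume the hypothesis of (c). They concern the guard with its abort rules ignored, and the sets $V_i$ that this guard defines. The guard never consults the planners or the sweep, so it agrees with the actual guard until an abort.

**Lemma 13.** *We have $\mathbb E|G|\le7\kappa$ and $\mathbb E[N(\theta)]\le151RB$.*

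**Lemma 14.** *With probability at least $0.9$, every planner has an admissible set, and the smallest such sets have total size at most $2k$.*

*Proof of Lemma 10.* Part (a) follows from the abort rules.

For (c), fewer than $m$ points are farther than $B/\|\mathbf 1_m\|$ from $C^*$. Among the other points, the sweep opens at most one per cluster of $C^*$. So the sweep never causes an abort. By Lemmas 13 and 14 and Markov's inequality, the abort probability is at most $7/200+151/4000+0.1<1/4$.

For (b), the points of $U_L$ cost at most $2B(1+|U_L|/m)$ by Fact 4. Lemma 11 gives $\mathbb E|U_L|=O(kW^{13})=O(Rm)$, so their expected cost is $O(RB)$.

Every other served point lies in a *layer* $U_{j-1}\setminus U_j$, and its assignment distance is at most $2\theta_j$. If window $j$ is in band $i$, this layer is contained in $V_i$. Call a served point of the layer *rough* if it arrives by time $3\tau_i$ or is exceptional for planner $i$. By Lemma 12, the layer points that are not rough cost at most $480RB$ in total.

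Let $Y_j$ count the rough points of layer $j$, and let $Y=\sum_jY_j/m_j$. For $j$ in band $i$ we have
$$\mathbb E|U_{j-1}|=O(W\lambda_i^2m_j).$$
For $j\ge2$ this is Lemma 11 with $t_{j-1}=t_j/\lambda_i$. For $j=1$ it holds because $m_1\ge\lambda_0\ge n$.

Given the history at $t_{j-1}$, each point of $U_{j-1}$ arrives by $3\tau_i$ with probability at most $3\lambda_i^{-3}$. Such points contribute $O(W/\lambda_i)$ per window to $\mathbb E[Y]$. By (5), the exceptional points contribute $O(1/\lambda_i)$ per band. Thus $\mathbb E[Y]=O(1)$ by (4).

For any $r$, the number of rough points with distance above $2r$ is at most
$$\min\Big(n,\sum_{j:\theta_j>r}Y_j\Big)\le\max(1,Y)\cdot\#_r\Big(\max_j\theta_j\mathbf 1_{m_j}\Big).$$
By Fact 4, the rough points cost at most $2(1+Y)N(\theta)$. The abort rules ensure $N(\theta)\le4000RB$, which proves (b). □

## A CONCLUSION AND FUTURE WORK

Knowing $\mu$ gives a constant ratio with $O(k)$ centers for $\ell_1$ and $\ell_\infty$, but not for every symmetric norm. We leave open whether the ratio of Theorem 9 can be reached with $(1+\epsilon)k$ centers, in polynomial time, or without knowing $n$. We also do not know the optimal ratio for $k$ outside the range of Theorem 5.

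## B MISSING PROOFS FROM SECTION 3

*Proof of Lemma 6.* The intersection is empty if $\sigma=\sigma'$. Otherwise let $i$ be the first position where the strings differ. Earlier rounds contribute nothing, and round $i$ contributes $q$ scales.

In each later round, the two strings define distinct polynomials over $\mathbb F_q$, because $q\ge M$. These polynomials have degree less than $R$, so they agree at fewer than $R$ values of $u$. The total is at most $q+R^2\le2q$. □

*Proof of Lemma 7.* First take $\eta_\sigma=0$. The hub fails to arrive with probability at most $2^{-n}$. In that case any solution costs at most $2R\Gamma^L\le2Rn$.

If the hub arrives, open it together with all leaves of $A(\sigma)$ that arrive. By (1), this uses at most $k$ centers. Assign the decoy arrivals to the hub, and let $v$ be the vector of their distances to it. If $n_{s'}$ is the number of arrivals at scale $s'$, then
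$$\frac{\mathrm{Top}_{m_s}(v)}{m_s\Gamma^s}\le\sum_{s'\text{ decoy}}\Gamma^{s'-s}\min(1,n_{s'}/m_s).$$
There are three kinds of terms.

- A term with $s'=s$ is at most 1.
- A term with $s'<s$ is at most $1/\Gamma$.
- A term with $s'>s$ has expectation at most $\Gamma^{s'-s}bw_{s'}/m_s\le b/\Gamma^2\le1/\Gamma$, by (2).

By Lemma 6, the terms of the first kind contribute at most 2 to (3), for every $\sigma'$. We bound the other terms by their sum over all pairs $s\ne s'$, which does not depend on $\sigma'$. Thus
$$\mu\le2+L^2/\Gamma+2Rn2^{-n}<4.$$

Now take $\eta_\sigma=\eta_0$. All $k+1$ remote leaves arrive with probability at least $\eta_0^{k+1}$, and then $\mathrm{OPT}\ge\Delta\|\mathbf 1_1\|$. So one sufficiently large $\Delta$ makes $\mu>4$ for every $\sigma$. For this $\Delta$, the value $\mu$ is a polynomial in $\eta_\sigma$, and the intermediate value theorem completes the proof. □

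*Proof of Lemma 8.* Form a *censored* input by replacing every remote leaf, and every leaf of a round after $i$, with the hub. We have $T_i\le5n/H_i$. By (2), the probability that censoring changes one of the first $T_i$ arrivals is at most
$$\frac{5n}{H_i}\cdot\frac{kLH_i}{\Gamma^3n}+\frac1{100}\le0.02.$$

Run the algorithm on the censored input with the same coins, and let $C'$ be the set it opens by step $T_i$. Given $\sigma$, the law of the censored input depends only on $\sigma_1,\dots,\sigma_{i-1}$. Conditioned on these symbols and on $C'$, the leaf $x$ is therefore uniform over $Mqb$ leaves. By (1),
$$\Pr[x\in C'\text{ and }|C'|\le4\beta k]\le\frac{4\beta k}{Mqb}\le\frac{8\beta R}{M}\le\frac18.$$

In the real execution, $|C|>4\beta k$ has probability at most $1/4$. So $x$ is opened by step $T_i$ with probability at most $0.02+1/4+1/8<0.4$.

Finally, let $s$ be the scale of $x$. The number of arrivals at $x$ by step $T_i$ is binomial with mean at least $4m_s$. By the Chernoff bound, it is below $m_s$ with probability at most $e^{-m_s}<0.1$. □

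## C MISSING PROOFS FROM SECTION 4

*Proof of Lemma 11.* Count the arrivals in window $j$ that enter the guard's loop. Each causes an opening, a doubling or an abort. Since $u_j\le Lz_j$, there are at most $\log(2L)+1=O(W)$ doublings. Since $\kappa\le kW$, the count is always $O(kW)$.

While the run is alive at time $t$, such arrivals occur at rate $1/(1-t)\ge1$ times the number of unarrived points with $d(x,G)>\theta_j$. During the window, $G$ and $\theta_j$ only grow. So on every sample path this rate is at least $|U_j|$ throughout the window; recall that $U_j=\emptyset$ if the run aborts by $t_j$.

The expected count equals the expected integral of the rate. Hence $(t_j-t_{j-1})\,\mathbb E|U_j|=O(kW)$, and $t_j-t_{j-1}\ge t_j/2$. □

*Proof of Lemma 12.* Write $V,\tau,\lambda$ for $V_i,\tau_i,\lambda_i$.

*The sample represents $V$.* Condition on the history at time $s_i$. Each point of $V$ belongs to $T$ independently, with probability at least $\tau-s_i\ge\tau/2$.

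Fix $F\subseteq V$ with $|F|\le k$, and sort $V$ by decreasing $\delta_F$. Let $S_p$ count the members of $T$ among the first $p$ points. As $1-1/e\ge1/2$, the sequence $\exp(\tau p/4-S_p)$ is a supermartingale.

Let $\xi\ge0$ be the maximum of $\tau p/4-S_p$ over all $p$ and $F$. There are at most $(e(1+|V|/k))^k$ choices of $F$. By Ville's inequality and a union bound, the conditional expectation of $\xi$ is at most $1+k+k\ln(1+|V|/k)$.

We have $\mathbb E|V|=O(kW\lambda^{6W})$, by Lemma 11 for $i\ge2$ and by (4) for $i=1$. Jensen's inequality and $W\le\sqrt\lambda$ give $\mathbb E[\xi]=O(kW\log\lambda)=O(k\lambda)$.

Suppose the planner adopts $F_i$ with witness $v$, and let $\delta=\delta_{F_i}|_V$. For all $r\geq 0$,
$$\#_r(\delta)\le\frac4\tau\big(\#_r(\delta|_T)+\xi\big)\le8\,\#_r(v)+\frac{4(k\lambda+\xi)}\tau.\tag{7}$$

*Most cells receive a good center.* Now condition on the history at time $\tau$, which fixes the cells. Consider a cell with $w\ge9$ points, sorted by distance to $f$. Let $I$ and $I'$ be its first and last $\lceil w/4\rceil\le w/3$ points. The cell *succeeds* if both of the following hold:

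- each of $I$ and $I'$ supplies strictly fewer than half of the cell's arrivals in $(\tau,2\tau]$;
- some point of $I$ arrives in $(2\tau,3\tau]$.

A point falls in either given interval with probability $\pi=\tau/(1-\tau)$. In the first interval, the number of cell arrivals outside $I$ minus the number in $I$ has mean at least $\pi w/3$ and variance at most $\pi w$. The same holds for $I'$. By Chebyshev's inequality, the cell fails with probability at most
$$\frac{18}{\pi w}+e^{-\pi w/4}\le\frac{22}{\tau w}.$$
Declare cells with $w\le8$ failed, and note that the same bound holds for them. The total size $\Phi$ of the failed cells thus has expectation at most $22k/\tau$. Set $\Phi=0$ if no plan is adopted.

*The resulting distances.* If the run aborts by time $3\tau$, there are no points to consider. Otherwise, in a successful cell the median arrival lies in neither $I$ nor $I'$. Hence a center within $\rho_f$ of $f$ is opened by time $3\tau$, and at least a quarter of the cell's points have $\delta(x)\ge\rho_f$.

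A later point $x$ of this cell pays at most $\delta(x)+\rho_f$. A point in no cell pays at most $\delta(x)$. The successful cells with $\rho_f>r$ contain at most $4\,\#_r(\delta)$ points in total. By (7), the number of points under consideration that pay more than $2r$ is at most
$$5\,\#_r(\delta)+\Phi\le40\,\#_r(v)+Z,\qquad\text{where } Z=\left\lceil\frac{20(k\lambda+\xi)}\tau+\Phi\right\rceil.$$
Call the $Z$ most expensive points exceptional, or all points if there are fewer. We have $\mathbb E[Z]=O(k\lambda^4)$. By Fact 4, the remaining distances have norm at most $80\|v\|\le480B$. □

*Proof of Lemma 13.* Let $d^*(x)=d(x,C^*)$, and partition $P$ into clusters by nearest center of $C^*$. Let $r_j$ be the $m_j$-th largest entry of $d^*$, or $0$ if $m_j>|P|$. The vector $\max_jr_j\mathbf 1_{m_j}$ is dominated by the sorted $d^*$. So $N(r)\le B$, and in particular $r_j\le Bu_j$.

Call an iteration of the guard's loop *mature* if it starts with $\theta_j\ge2r_j$. Every iteration in which doubling is forbidden is mature.

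*Mature openings.* Fewer than $m_j$ points have $d^*(x)>r_j$. The expected number of them arriving in window $j$ of band $i$ is at most $m_jt_j=k/\lambda_i$. By (4), the sum over all windows is at most $k$.

Now consider mature openings with $d^*(x)\le r_j$. By (5) and $\lambda_{i+1}^6\le\lambda_i^3$, the ranks decrease along the windows of the odd bands, and also along those of the even bands. So $r_j$ is nondecreasing in each of these two classes.

Suppose two such openings occur in the same cluster and class, the later one in window $j$. The two points are within $2r_j\le\theta_j$ of each other, contradicting the loop condition. So there are at most $2k$ such openings. In total, the expected number of mature openings is at most $3k$.

*Other openings.* While $\theta_j$ keeps a fixed value $\theta<2r_j$, the expected number of openings is at most $\theta/h_j$. These values form a doubling sequence with sum at most $4r_j$. By (6), the expected number of immature openings is at most
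$$\sum_j\frac{4r_j}{h_j}=\frac{4\kappa}{BL}\sum_j\frac{r_j}{z_j}\le4\kappa.$$
Thus $\mathbb E|G|\le3k+4\kappa\le7\kappa$.

*The radii.* Let $g_j$ be the total increase of $\theta_j$ in mature iterations. In any iteration, the expected increase is at most $h_j$ times the probability of an opening. Therefore $\mathbb E\sum_jg_j/h_j\le3k$, that is,
$$\mathbb E\sum_jg_j/z_j\le3kBL/\kappa\le18R^2B.$$
So the expected number of indices with $g_j>RBz_j$ is at most $18R$. Each adds at most $4B$ to $N(g)$, because $g_j\le4Bu_j$. The remaining coordinates together have norm at most $RB\,N(z)\le RB$. Hence $\mathbb E[N(g)]\le73RB$.

Considering the last doubling in window $j$, if there is one, shows that $\theta_j\le\max(Bz_j,4r_j,2g_j)$. It follows that $\mathbb E[N(\theta)]\le B+4B+146RB\le151RB$. □

*Proof of Lemma 14.* Use $d^*$ and the clusters from the preceding proof. The *core* of a cluster with $w\ge1$ points and center $c$ consists of its $\lceil w/2\rceil$ points nearest to $c$. Let $a_c$ be the largest distance from the core to $c$, and let $\gamma_c$ be the first arrival time of a core point.

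For $x$ in this cluster, put $\tilde d(x)=d^*(x)+a_c$. Then $x$ is within $\tilde d(x)$ of every core point. At least half of the cluster has $d^*\ge a_c$, so Fact 4 gives $\|\tilde d\|\le3B$.

Call $x$ *premature* if it arrives before $\gamma_c$. A point outside the core is premature with probability $1/(\lceil w/2\rceil+1)$. So the expected number of premature points is at most $k$, and with probability at least $0.95$ there are at most $20k$.

Next, sort $P$ by decreasing $\tilde d$. Let $S_p$ count the arrivals by time $\tau_i$ among the first $p$ points. Since $e-1\le2$, the sequence $\exp(S_p-2\tau_ip)$ is a supermartingale. By Ville's inequality, with probability at least $1-\sum_ie^{-\lambda_i/2}\ge0.95$,
$$|\{x:x\text{ arrives by }\tau_i,\ 2\tilde d(x)>r\}|\le2\tau_i\,\#_r(2\tilde d)+\lambda_i/2\quad\text{for all }i,r.\tag{8}$$

Assume both events hold, and fix a planner $i$. If its sample $T$ is empty, the empty set is admissible. Otherwise, for each center $c$ with $s_i<\gamma_c\le\tau_i$, put the point of $T$ nearest to $c$ into a set $F$.

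We claim that every $x\in T$ that is not premature has $\delta_F(x)\le2\tilde d(x)$. Its center $c$ has $\gamma_c\le\tau_i$, so there are two cases.

- If $\gamma_c>s_i$, then $F$ contains a point within $d^*(x)$ of $c$. Hence $\delta_F(x)\le2d^*(x)$.
- If $\gamma_c\le s_i$, a core point arrived in some window $j$ before band $i$. Since $x\in U_j$, we have $2\theta_j<d(x,G_j)\le\theta_j+\tilde d(x)$. Hence $\delta_F(x)\le d(x,G_j)<2\tilde d(x)$.

We have $20k+\lambda_i/2\le k\lambda_i$. By the claim and (8), $F$ is admissible with witness $v=2\tilde d$.

Finally, $\tau_i=\lambda_i^{-3}\le\lambda_{i+1}^{-6}=s_{i+2}$ whenever $i+2\le R$. So each $\gamma_c$ lies in at most two of the intervals $(s_i,\tau_i]$. The sets $F$ therefore have total size at most $2k$, and the smallest admissible sets are no larger. □
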